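# Resolving Propensity Contradiction without Overlap: A Bound That Is Tight for Each Propensity Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a rating predictor from *missing-not-at-random* (MNAR) feedback when the propensity scores are unknown and may be zero. Saito and Nomura bounded the ideal loss without propensities, but their bound can stay constant on problems that are easy to learn. We derive a new propensity-independent bound and an adversarial algorithm that minimizes it. For matrix factorization of fixed rank, the bound is **optimal up to a constant factor for each individual propensity matrix** with average at most one half. This holds with no logarithmic loss, at every noise level including zero, under misspecification, and against learners that know the propensities. The optimal rate is an explicit *cold-start index*. The constant is $2^{\Theta(r)}$ at rank $r$, and a refined index gives a bound whose factor is linear in $r$. For noiseless ratings, we also obtain matching bounds for additive ranking metrics.

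## 1 Introduction

A recommender is trained on the ratings that users chose to give, but it is judged on all user–item pairs. Inverse propensity scoring (IPS) corrects this mismatch when the observation probabilities are known and positive [Schnabel et al., 2016]. Estimating them usually takes the very unbiased data that IPS was meant to replace. Saito and Nomura [2022] called this the *propensity contradiction*, and answered it with a generalization bound that contains no propensity weights.

**Open Problem: The Price of Propensity Independence.** Their bound charges for the discrepancy between the biased and uniform sampling distributions, and this charge need not shrink as the data grow. Later results give vanishing errors, but their optimality is confined to special models or to a worst case over sampling designs (Section 2.1). For a given propensity matrix, what is the smallest achievable ideal loss, and can it be reached without knowing that matrix? For deterministic patterns, Chatterjee [2020] posed a non-asymptotic characterization as an open problem.

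**Contributions.** We answer both questions for bounded matrices of fixed rank.

- Theorem 1 bounds the ideal loss of every hypothesis, for every observation pattern. A cold-start index takes the place of the discrepancy.
- Theorem 2 shows that this index is the minimax ideal loss of the given propensity matrix, up to constants. One propensity-independent algorithm attains it.
- Theorem 3 gives a guarantee with linear dependence on the rank. Theorem 4 treats ranking metrics, which Saito and Nomura left open.

The results are statistical. We make no claim of polynomial running time.

## 2 Preliminaries

There are $m\ge2$ users and $n\ge2$ items, and $N:=m+n$. Let $R\in\mathbb R^{m\times n}$ be the true ratings. Fix $p\in[1,2]$. The *ideal loss* of a prediction $\hat R$ is
$$\mathcal L(\hat R):=\frac{\|R-\hat R\|_p^p}{mn},$$
where matrix norms are entrywise. This covers mean squared and mean absolute error. Upper bounds for $p=1$ also apply, after multiplication by $L$, to any $L$-Lipschitz loss with $\ell(x,x)=0$.

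The *observation matrix* is $O\in\{0,1\}^{m\times n}$. We write $O\sim P$ when its entries are independent with means given by the *propensity matrix* $P\in[0,1]^{m\times n}$. The average entry of $P$ is $\bar P$. Our upper bounds hold for every pair $(R,P)$, so $P$ may depend on $R$.

When $O_{ui}=1$, we observe $Y_{ui}=R_{ui}+\xi_{ui}$. Given $O$, the noise variables are independent and satisfy $\mathbb Ee^{t\xi_{ui}}\le e^{t^2\sigma^2/2}$ for all $t$, with $\sigma\ge0$ known. The deterministic ratings of Saito and Nomura are the case $\sigma=0$.

Hypothesis classes $\mathcal H$ are subsets of $[-1,1]^{m\times n}$, and $\mathcal H_r$ consists of all such matrices of rank at most $r$. We write $R\in\mathcal H^\eta$ if $\|R-R^*\|_\infty\le\eta$ for some $R^*\in\mathcal H$. For a set $\mathcal G$ of rating matrices, the *oracle minimax loss* is
$$\mathfrak M(\mathcal G,P):=\inf_{\hat R}\sup_{R\in\mathcal G}\mathbb E\,\mathcal L(\hat R).$$
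Here $O\sim P$, the noise is $\mathcal N(0,\sigma^2)$, and the learner knows both $P$ and $\mathcal G$.

We write $X_u$ for row $u$ of $X$, $\langle X,X'\rangle_Q:=\sum_{u,i}Q_{ui}X_{ui}X'_{ui}$, and $\|X\|_Q^2:=\langle X,X\rangle_Q$. The letter $C$ denotes absolute constants.

### 2.1 Existing Bounds

**Weighting.** IPS and doubly robust bounds [Schnabel et al., 2016; Wang et al., 2019] require *overlap*, meaning that every $P_{ui}$ is positive. Balancing weights [Wang et al., 2021] avoid estimating $P$, but their guarantee is governed by its smallest entry.

**Propensity Matrix Divergence (PMD).** With $M$ observed ratings, Theorem 1 of Saito and Nomura [2022] has the form
$$\mathcal L(\hat R)\le\text{naive loss}+\text{PMD}+\text{Rademacher terms}+O\big(\sqrt{\log(6/\delta)/M}\big).$$
The PMD is the supremum, over $R'\in\mathcal H$, of the loss between $\hat R$ and $R'$ under uniform sampling minus that under biased sampling. The proof substitutes $R'=R$, so it needs $R\in\mathcal H$. Some such condition is necessary: take $\mathcal H=\{0\}$, and let $R$ indicate a never-observed half of the entries. Their setting therefore corresponds to $\eta=\sigma=0$.

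**Localization.** Localized discrepancies [Zhang et al., 2020] and the weak modulus of transfer [Hanneke and Kpotufe, 2024] consider only hypotheses with small loss under biased sampling. Section 4 shows that these quantities can still exceed the optimal rate by a polynomial factor.

**Pattern-specific analysis.** Xi et al. [2024] give entrywise upper bounds for a known monotone $P$ and Gaussian factors. These match their lower bounds up to logarithms for certain designs. Chen et al. [2024] allow any pattern, with near-optimal entrywise bounds for additive matrices and, under conditions on the pattern, for rank one. Chatterjee [2020] characterizes asymptotic stable recovery from dense patterns.

## 3 Proposed Framework and Algorithm

### 3.1 Theoretical Bound

The bound uses three quantities. The first measures how hard the sampling design is.

**Definition 1 (Cold-Start Index).** Let $\rho(0):=1$ and $\rho(x):=(\sigma^2/(\sigma^2+x))^{p/2}$ for $x>0$. Set
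$$\phi(P):=\frac1{mn}\sup_{b\in[0,1]^n}\|b\|_p^p\sum_{u}\mathbb E_{O\sim P}\,\rho\Big(\sum_iO_{ui}b_i^2\Big),\qquad \Phi(P):=\max\{\phi(P),\phi(P^\top)\}.$$

If $b$ indicates a category of items, the expression measures the error of estimating each user's taste for that category from that user's own ratings. Since $O$ is itself a propensity matrix, $\Phi(O)$ is defined and observable. For $\sigma=0$,
$$\Phi(O)=\max\Big\{\frac{|A||B|}{mn}:\ A\times B\text{ contains no observation}\Big\}.\tag{1}$$

The second quantity measures the complexity of the class.

**Definition 2 (Minorant Constant).** A *minorant* of $X$ is a matrix $ab^\top$ with $a,b\ge0$ such that, for one sign $\epsilon\in\{\pm1\}$, we have $\epsilon X_{ui}\ge a_ub_i$ whenever $a_ub_i>0$. Let $\kappa(\mathcal H)$ be the least $\kappa\ge1$ such that every $X\in\mathcal H-\mathcal H$ has a minorant with $\|X\|_p^p\le\kappa\|ab^\top\|_p^p$.

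Using the largest entry shows that $\kappa(\mathcal H)\le mn$ for every class. For matrix factorization, Lemma 1 gives the dimension-free bound
$$\kappa(\mathcal H_r)\le(2r\,16^r)^p.\tag{2}$$

The third quantity measures fit through a finite family of rank-one tests. Given $\delta\in(0,1)$, put
$$J:=\lceil\log_2(2mn)\rceil,\qquad\Lambda:=2(J+1)\log_2(2^{12}N)+\log_2(2/\delta).$$
Thus $\Lambda=O(\log^2N+\log(1/\delta))$.

A vector $a$ is *dyadic* if its nonzero entries lie in $\{2^{-j}:0\le j\le J\}$. Its *levels* are $A_j:=\{u:a_u=2^{-j}\}$. For an integer $t\ge0$, the vector $a^{(t)}$ keeps the first $\lceil2^{-t}|A_j|\rceil$ indices of each level and is zero elsewhere. Define $B_j$ and $b^{(t)}$ in the same way.

For a propensity matrix $Q$, let
$$q_{ui}(\theta):=1-Q_{ui}+Q_{ui}e^{-\theta^2/(2\sigma^2)},$$
$$G_j(b):=\sum_u\prod_iq_{ui}(2^{-j}b_i),\qquad G'_j(a):=\sum_i\prod_uq_{ui}(2^{-j}a_u).$$
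When $\sigma=0$, the exponential is read as $\mathbf 1\{\theta=0\}$. A dyadic pair $(a,b)$ is *stable* if, for every $t\ge0$,
$$G_j(b^{(t)})\le2^{-13}4^t|A_j|\ \text{ whenever }A_j\ne\emptyset,\qquad G'_j(a^{(t)})\le2^{-13}4^t|B_j|\ \text{ whenever }B_j\ne\emptyset.\tag{3}$$

**Definition 3 (Residual Divergence).** Let $\mathcal T(Q)$ consist of the matrices $T=ab^\top$ such that $(a,b)$ is stable, $\|T\|_p^p\ge\Lambda^2$, and every nonzero entry satisfies
$$T_{ui}^p\ge\|T\|_p^p/(4mn).\tag{4}$$
With $\max\emptyset:=0$, define
$$\Psi_Q(\hat R):=\max\Big\{\frac{\|T\|_p^p}{mn}:\ T\in\mathcal T(Q),\ |\langle T,Y-\hat R\rangle_O|\ge2\|T\|_O^2\Big\}.$$

The last condition says that one of $\hat R\pm4T$ has naive squared loss no larger than that of $\hat R$. The algorithm uses only $Q=O$.

**Theorem 1 (Propensity-Independent Cold-Start Bound).** *Let $\mathcal H$ be any class, let $R\in\mathcal H^\eta$, and let $O$ be any observation matrix. With probability at least $1-\delta$ over the noise, every $\hat R\in\mathcal H$ satisfies*
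$$\mathcal L(\hat R)\le C\kappa(\mathcal H)\Big(\Psi_O(\hat R)+\Phi(O)+\eta^p+\frac{\Lambda^2}{mn}\Big).\tag{5}$$
*On the same event, $\min_{\hat R\in\mathcal H}\Psi_O(\hat R)\le4\eta^p$.*

The four terms account for (i) the fit to the MNAR data, (ii) the difficulty of the pattern, (iii) misspecification, and (iv) confidence. All but the third are observable, and the third vanishes when $R\in\mathcal H$. The theorem needs neither overlap nor independence among the entries of $O$. Proofs are in Appendix A.

### 3.2 Algorithm

Only the first term of (5) depends on $\hat R$, so we minimize it. This is a game between the predictor and a rank-one adversary.

> **Algorithm 1: Rank-One Adversarial Learning**
>
> **Input:** $O$, the observed ratings, $\mathcal H$, $\sigma$ and $p$.
>
> 1. Form $\mathcal T(O)$ with $\delta=1/(mn)$.
> 2. Return $\hat R_{\rm alg}\in\arg\min_{\hat R\in\mathcal H}\Psi_O(\hat R)$.

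The minimum exists because $\Psi_O$ takes finitely many values. Neither $P$ nor $\eta$ is an input.

**Theorem 2 (Optimality for Each Propensity Matrix).** *Let $\mathcal H\supseteq\mathcal H_1$ and $\sigma,\eta\ge0$. Every $P$ with $\bar P\le1/2$ satisfies*
$$\Phi(P)\le\mathbb E_{O\sim P}\Phi(O)\le C\Phi(P),$$
$$\mathfrak M(\mathcal H^\eta,P)\ge\frac{\Phi(P)+\eta^p}{18},\qquad\sup_{R\in\mathcal H^\eta}\mathbb E\,\mathcal L(\hat R_{\rm alg})\le C\kappa(\mathcal H)\big(\Phi(P)+\eta^p\big).$$
*In particular, $\mathfrak M(\mathcal H_r^\eta,P)\asymp\Phi(P)+\eta^p$, with constants depending only on $r$. Without the condition on $\bar P$, both upper bounds hold after adding $\log^4(N)/(mn)$ to $\Phi(P)$.*

At fixed rank, knowing the propensities therefore improves the worst-case ideal loss by at most a constant factor.

The noiseless realizable case is especially simple. If $\hat R\in\mathcal H_r$ fits the observed ratings exactly, every minorant of $R-\hat R$ is supported on an unobserved rectangle and has entries at most $2$. With (1) and Lemma 5, this gives, for every $O$,
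$$\tfrac1{16}\Phi(O)\le\mathfrak M(\mathcal H_r,O)\le4\kappa(\mathcal H_r)\Phi(O).$$
So the largest unobserved rectangle determines the minimax loss. This is a non-asymptotic criterion for exact observations, valid for sparse patterns, of the kind requested by Chatterjee [2020, Section VI].

## 4 Results and Discussion

We address four research questions analytically.

**RQ1. How large is the improvement?** Let $p=2$ and $x=\sum_iO_{ui}b_i^2$. Since $\operatorname{Var}x\le\mathbb Ex$, Chebyshev's inequality gives $\Pr(x<\mathbb Ex/2)\le4/\mathbb Ex$. Hence
$$\mathbb E\rho(x)\le(4+2\sigma^2)/\mathbb Ex.\tag{6}$$

Let $m=n$ be a large even cube, and let $\sigma\le1$ and $\mathcal H=\mathcal H_1$. Give half of the items propensity $1/2$ and the others $1/4$. Then lower the propensity to $n^{-1/3}$ on one $n^{2/3}\times n^{2/3}$ block, and to zero on the diagonal. Take $R=0$.

| Approach | Size of the bound |
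|---|---|
| IPS, doubly robust, balancing weights | not applicable (no overlap) |
| PMD at the correct prediction $\hat R=0$ | at least $1/6-o(1)$ |
| Localization at radius of order $1/n$ | $\Omega(n^{-2/3})$ |
| Theorem 2, for all $R\in\mathcal H_1$ | $\Theta(1/n)$ |

For the PMD, let $R'$ indicate the second half of the items. Its uniform loss is $1/2$ and its biased loss is $1/3+o(1)$.

For localization, take $c$ times the indicator of the block, with $c$ a small constant. Its biased loss is $O(c^2/n)$, within the usual in-distribution rate $1/n$. Its ideal loss is $c^2n^{-2/3}$.

For our bound, let $\pi_u$ be the smallest off-diagonal propensity in row $u$. If $\|b\|_2^2\ge2$, then $\mathbb Ex\ge\pi_u\|b\|_2^2/2$, so (6) gives $\|b\|_2^2\,\mathbb E\rho(x)\le12/\pi_u$. This is trivial for smaller $b$. Since $\sum_u1/\pi_u\le5n$, and likewise for columns, $\Phi(P)\le60/n$. The matching lower bound is (9) below.

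**RQ2. Must the constant grow exponentially with the rank?** For the index $\Phi$, it must. Frankl and Rödl [1987] proved that there is $\varepsilon>0$ with the following property. If $k$ is a large multiple of four and $\mathcal A,\mathcal B\subseteq2^{[k]}$ satisfy $|u\cap i|\ne k/4$ for all $u\in\mathcal A$ and $i\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(4-\varepsilon)^k$.

Index users and items by the subsets of $[k]$, and let $\sigma=0$ and $p=2$. Put $X_{ui}=(|u\cap i|-k/4)/k$, so that $X\in\mathcal H_{k+1}$. Let $P$ indicate the zeros of $X$. Then $\bar P\le1/2$ for large $k$, and (1) gives $\Phi(P)\le(1-\varepsilon/4)^k$. Since $X$ and $-X$ produce identical data,
$$\mathfrak M(\mathcal H_{k+1},P)\ge\frac{\|X\|_2^2}{mn}=\frac3{16k}.$$
Together with (2), this shows that the best constant in the upper bound for $\mathcal H_r$ is $2^{\Theta(r)}$.

**RQ3. Can a finer index give linear dependence on the rank?** Define
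$$\phi_k(P):=\frac1{mn}\sup_{X\in\mathcal H_k}\sum_u\|X_u\|_p^p\ \mathbb E\rho\Big(\sum_iO_{ui}X_{ui}^2\Big),\qquad\Phi_k(P):=\max\{\phi_k(P),\phi_k(P^\top)\}.$$
Taking all rows equal to $b$ shows that $\Phi_k\ge\Phi$.

**Theorem 3 (Linear Dependence on the Rank).** *There is a predictor that does not use $P$ and satisfies, for every $P$ with $\bar P\le1/2$,*
$$\sup_{R\in\mathcal H_r}\mathbb E\,\mathcal L(\hat R)\le Cr\log^2(N)\,\Phi_{2r}(P)\le16Cr\log^2(N)\,\mathfrak M(\mathcal H_{2r},P).$$

The oracle in this comparison faces rank $2r$. For $p=2$ and constant propensity $\pi$, (6) recovers the familiar rate $(1+\sigma^2)r/(\pi\min\{m,n\})$ up to logarithms.

**RQ4. Does the theory extend to ranking?** Fix position weights $\lambda_1\ge\dots\ge\lambda_n\ge0$, with $\lambda_1>0$ and $\lambda_k=0$ for $k>n/2$. A ranking $\pi$ has value $\sum_k\lambda_kR_{u,\pi(k)}$ for user $u$. The *regret* is the average over users of the best value minus the achieved value. Put
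$$\Gamma(O):=\max\Big\{\frac{|A|}m\sum_{k\le|B|}\lambda_k:\ A\times B\text{ contains no observation}\Big\}.$$

**Theorem 4 (Additive Ranking Metrics).** *Let $\sigma=0$ and let $O$ be arbitrary. If $R,\hat R\in\mathcal H_r$ agree on the observed entries, ranking by $\hat R$ has regret at most $8r16^r\,\Gamma(O)$. Every ranking method has expected regret at least $\Gamma(O)/2$ for some $R\in\mathcal H_1$.*

## 5 Conclusion

For bounded matrices of fixed rank, the cold-start index determines the minimax ideal loss of each propensity matrix. A learner can attain this loss without knowing the propensities and without overlap.

Three limitations remain. First, Algorithm 1 involves an exhaustive search. Even evaluating (1) exactly is the NP-hard maximum edge biclique problem [Peeters, 2003]. Second, for classes with large $\kappa(\mathcal H)$, our bound need not improve on the PMD bound. Third, the lower bound holds $P$ fixed while $R$ varies, so it does not rule out gains from a known model linking the two.

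## Appendix A. Omitted Proofs

### A.1 Minorants of Low-Rank Matrices

A norm is *monotone* if it is nondecreasing in the absolute values of the coordinates. For monotone norms $\alpha$ on $\mathbb R^m$ and $\beta$ on $\mathbb R^n$, put $\|X\|_{\alpha,\beta}:=\alpha\big((\beta(X_u))_u\big)$. This is a norm, and $\|xy^\top\|_{\alpha,\beta}=\alpha(x)\beta(y)$.

**Lemma 1.** *A matrix $X$ of rank $k\ge1$ has a minorant with $\alpha(a)\beta(b)\ge\|X\|_{\alpha,\beta}/(k4^k)$. In particular, (2) holds.*

*Proof.* Auerbach's lemma and the Hahn–Banach theorem give a basis $x_1,\dots,x_k$ of the column space with $\alpha(x_l)=1$, and biorthogonal vectors $w_1,\dots,w_k\in\mathbb R^m$ of dual norm one. Then $X=\sum_lx_lw_l^\top X$. So for some $(x,w)=(x_l,w_l)$, the vector $y=X^\top w$ has $\beta(y)\ge\|X\|_{\alpha,\beta}/k$.

The matrix $Z=X-xy^\top$ has rank at most $k-1$, and $w^\top Z=0$. Flip signs of rows and columns so that $w,y\ge0$. Let $A=\operatorname{supp}w$ and $B=\operatorname{supp}y$.

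We now update $A,B,x,Z$, keeping $w$ and $y$ fixed. After $t$ steps, $Z$ will have rank at most $k-1-t$, and on $A\times B$,
$$X\ge xy^\top+Z,\qquad\sum_{u\in A}w_uZ_u=0,\qquad\sum_{u\in A}w_ux_u\ge2^{-t},\qquad\beta(y\mathbf 1_B)\ge2^{-t}\beta(y).$$
These conditions hold for $t=0$.

Suppose $Z\ne0$ on $A\times B$, and let $g$ be a nonzero column. Its $w$-weighted sum is zero, so $A_+=\{u\in A:g_u>0\}$ and $A_-=A\setminus A_+$ are both nonempty. Define
$$h^\top=\frac{\sum_{u\in A_+}w_uZ_u}{\sum_{u\in A_+}w_ug_u},\qquad Z'=Z-gh^\top.$$
The $w$-weighted sum of the rows of $Z'$ vanishes over $A_+$ and over $A$, hence also over $A_-$. The column space of $Z'$ is contained in that of $Z$ and does not contain $g$. So the rank has dropped.

Let $z$ be the largest of the ratios $h_i/y_i$ for which $B_+=\{i\in B:h_i\ge zy_i\}$ satisfies $\beta(y\mathbf 1_{B_+})\ge\beta(y\mathbf 1_B)/2$. By maximality and the triangle inequality, $B_-=\{i\in B:h_i\le zy_i\}$ satisfies the same bound. Now write
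$$xy^\top+Z=(x+zg)y^\top+g(h-zy)^\top+Z'.$$
The middle term is nonnegative on $A_+\times B_+$ and on $A_-\times B_-$. Also $\sum_Aw_u(x_u+zg_u)=\sum_Aw_ux_u$, and one of $A_\pm$ carries at least half of this sum. Pass to the corresponding rectangle, and replace $(x,Z)$ by $(x+zg,Z')$. All conditions then hold for $t+1$.

After at most $k-1$ steps, $Z=0$. Take $a=\max\{x,0\}\mathbf 1_A$ and $b=y\mathbf 1_B$. Then $\alpha(a)\ge w^\top a\ge2^{1-k}$ and $\beta(b)\ge2^{1-k}\beta(y)$.

To undo the flips, keep either the flipped or the unflipped rows, whichever retains at least half of $\alpha(a)$. Do the same for the columns. This gives the required minorant. For (2), use $\ell_p$ norms and $k\le2r$. ∎

### A.2 Properties of the Test Family

Put $W_Q(T):=\prod_{u,i}q_{ui}(T_{ui})$. Then
$$W_O(T)=e^{-\|T\|_O^2/(2\sigma^2)},\qquad\mathbb E_{O\sim Q}W_O(T)=W_Q(T).\tag{7}$$
The next lemma permits a union bound over all tests. It builds each test by repeated doubling, which avoids a logarithmic cost for each user and item.

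**Lemma 2.** *For every $Q$, $\ \sum_{T\in\mathcal T(Q)}W_Q(T)\le\delta/2$.*

*Proof.* Fix the sizes of all $2(J+1)$ levels. Let $\Sigma_t$ be the sum of $W_Q(a'b'^\top)$ over the distinct pairs $(a',b')=(a^{(t)},b^{(t)})$ that come from stable pairs with these sizes. When $2^t\ge N$, each nonempty level keeps one index, so $\Sigma_t\le N^{2(J+1)}$.

In passing from stage $t+1$ to stage $t$, a level of final size $s\ge1$ gains
$$k_t=\lceil2^{-t}s\rceil-\lceil2^{-t-1}s\rceil=\big\lfloor\lceil2^{-t}s\rceil/2\big\rfloor$$
indices. These numbers satisfy $k_t\le2^{-t}s$ and $\sum_tk_t=s-1$.

Fix a pair $(a',b')$ at stage $t+1$. In the weight of an extension, discard the factors that join a new user to a new item, since each is at most one. A new user $u$ at level $j$ then contributes $\prod_iq_{ui}(2^{-j}b'_i)$. Summing over all sets of $k_t$ new users gives at most
$$\frac{G_j(b')^{k_t}}{k_t!}\le\frac{(2^{-11}4^ts)^{k_t}}{k_t!}\le(2^{-11}8^t)^{k_t}e^{2^{-t}s}.$$
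The first step is (3) at $t+1$. The second uses $v^k/k!\le e^v$ with $v=2^{-t}s$. Item levels behave identically, so $\Sigma_t$ is at most $\Sigma_{t+1}$ times the product of these factors over the nonempty levels.

Since $\sum_t2^{-t}=\sum_tt2^{-t}=2$, the product over all stages for one level is at most
$$2^{-11(s-1)}(64e^2)^s\le2^{11}4^{-s}.$$
Hence $\Sigma_0\le(2^{11}N)^{2(J+1)}4^{-s_{\rm tot}}$, where $s_{\rm tot}$ is the sum of all level sizes.

Members of $\mathcal T(Q)$ have $s_{\rm tot}^2\ge\|T\|_p^p\ge\Lambda^2$. The sum of $2^{-s_{\rm tot}}$ over all choices of sizes is at most $2^{2(J+1)}$. The total weight is therefore at most $(2^{12}N)^{2(J+1)}2^{-\Lambda}=\delta/2$. ∎

The family is still rich enough to detect every large rank-one matrix.

**Lemma 3.** *Let $a\in[0,1]^m$ and $b\in[0,1]^n$ satisfy $\mu:=\|ab^\top\|_p^p\ge2^{26}mn\Phi(Q)+256\Lambda^2$. Then some $T\in\mathcal T(Q)$ has $T\le ab^\top$ entrywise and $\|T\|_p^p\ge\mu/256$.*

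*Proof.* Write $F=mn\Phi(Q)$, and call $\|\cdot\|_p^p$ the *mass*. We first show that every nonzero $b'\in[0,1]^n$ satisfies
$$\sum_{j}2^{-jp}G_j(b')\le9F/\|b'\|_p^p.\tag{8}$$
For $s\ge0$, put $v_j=4^{-j}(1+s)$. Then
$$\sum_{j\ge0}2^{-jp}e^{-4^{-j}s/2}\le\sqrt e\,(1+s)^{-p/2}\sum_jv_j^{p/2}e^{-v_j/2}\le9(1+s)^{-p/2}.$$
Indeed, the terms with $v_j\le1$ sum to at most $2$. Each other term is at most $2.2/v_j$, so those sum to at most $3$. Take $s=\sum_iO_{ui}b_i'^2/\sigma^2$, average over $O\sim Q$, and sum over $u$ to get (8). For $\sigma=0$, use $\sum_j2^{-jp}\le2$ instead. The same bound holds for $G'_j$.

*Rounding.* Round the positive entries of $a$ and $b$ down to powers of two. Their product now has mass $\mu_1\ge\mu/16\ge1$. For these rounded vectors, delete the entries with $a_u^p<\|a\|_p^p/(2m)$ and those with $b_i^p<\|b\|_p^p/(2n)$. Each vector keeps at least half of its mass.

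Surviving entries are at least $1/(2mn)$, so both vectors are dyadic. They also satisfy $(a_ub_i)^p\ge\mu_1/(4mn)$, so (4) holds after any further deletions. Rename the vectors $a$ and $b$. Then
$$\|a\|_p^p\|b\|_p^p\ge\mu/64\ge72\cdot2^{13}F.$$

*Pruning.* While some nonempty level violates (3) for the current pair, delete that whole level. We claim that neither vector loses more than half of its mass.

Otherwise, stop when this first happens, say to $a$. The current item vector $b'$ has mass at least $\|b\|_p^p/2$. Each earlier item vector contains all levels of $b'$, and $G_j$ is nonincreasing in each coordinate. So every deleted user level satisfies $|A_j|<2^{13}4^{-t}G_j(b'^{(t)})$ for some $t$. Using (8) and $\|b'^{(t)}\|_p^p\ge2^{-t}\|b'\|_p^p$, the deleted mass is at most
$$2^{13}\sum_t4^{-t}\sum_j2^{-jp}G_j(b'^{(t)})\le\frac{18\cdot2^{13}F}{\|b'\|_p^p}\le\frac{36\cdot2^{13}F}{\|b\|_p^p}\le\frac{\|a\|_p^p}2.$$
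This is a contradiction.

Pruning therefore ends at a stable pair whose product has mass at least $\mu/256\ge\Lambda^2$. ∎

### A.3 Additional Lemmas

**Lemma 4.** *Fix $O$ and any propensity matrix $Q$. Both conclusions of Theorem 1 hold with $\Psi_Q$ and $\Phi(Q)$ in place of $\Psi_O$ and $\Phi(O)$, with probability at least $1-2\sum_{T\in\mathcal T(Q)}W_O(T)$.*

*Proof.* The sub-Gaussian tail bound and (7) give
$$\Pr\big(|\langle T,\xi\rangle_O|\ge\|T\|_O^2\big)\le2W_O(T).$$
This also holds when $\sigma=0$ or $\|T\|_O=0$. We work on the event that $|\langle T,\xi\rangle_O|<\|T\|_O^2$ for all $T\in\mathcal T(Q)$.

Choose $R^*\in\mathcal H$ with $\|R-R^*\|_\infty\le\eta$. Call a test *large* if $\|T\|_p^p\ge4mn\eta^p$. By (4), its nonzero entries are at least $\eta$, so $|\langle T,R-R^*\rangle_O|\le\|T\|_O^2$. Every large test thus satisfies
$$|\langle T,Y-R^*\rangle_O|<2\|T\|_O^2.$$
This proves $\Psi_Q(R^*)\le4\eta^p$.

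Now let $\hat R\in\mathcal H$ and $X=R^*-\hat R$. Divide the minorant from Definition 2 by four. The result has entries at most $1/2$, so it equals $ab^\top$ with both factors having entries in $[0,1]$. Its mass $\mu$ is at least $\|X\|_p^p/(16\kappa(\mathcal H))$.

Suppose that $\mu\ge2^{26}mn\Phi(Q)+256\Lambda^2+1024mn\eta^p$. Lemma 3 gives a large test $T$, of mass at least $\mu/256$, with $\epsilon X\ge4T$ on its support. Then
$$|\langle T,Y-\hat R\rangle_O|\ge|\langle T,X\rangle_O|-|\langle T,Y-R^*\rangle_O|\ge2\|T\|_O^2,$$
so $\mu\le256mn\Psi_Q(\hat R)$. Whether or not the supposition holds, we obtain
$$\frac{\mu}{mn}\le C\Big(\Psi_Q(\hat R)+\Phi(Q)+\eta^p+\frac{\Lambda^2}{mn}\Big).$$
The inequality $\mathcal L(\hat R)\le2\|X\|_p^p/(mn)+2\eta^p$ completes the proof. ∎

**Lemma 5.** *For every $P$ and $k\ge1$, $\ \mathfrak M(\mathcal H_k,P)\ge\Phi_k(P)/16\ge\Phi(P)/16$.*

*Proof.* Fix $X\in\mathcal H_k$. Let $R_u=\theta_uX_u$, with the $\theta_u$ independent and uniform on $[-1,1]$. Then $R\in\mathcal H_k$.

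Fix a user $u$, and condition on $O$ and on the other coefficients. Put $x=\sum_iO_{ui}X_{ui}^2$ and $h=\rho(x)^{1/p}\in[0,1]$. Let $f(\theta)$ be the conditional expectation of $\|\hat R_u-R_u\|_p^p$ when $\theta_u=\theta$.

The laws of the data at $\theta$ and $\theta+h$ have Kullback–Leibler divergence $h^2x/(2\sigma^2)\le1/2$. When $\sigma=0$, they coincide. By Pinsker's inequality, their total variation distance is at most $1/2$.

By convexity, the losses of any prediction against these two rows sum to at least $h^p\|X_u\|_p^p/2$. Therefore
$$f(\theta)+f(\theta+h)\ge\rho(x)\|X_u\|_p^p/4\qquad(-1\le\theta\le0).$$
Integration gives $\frac12\int_{-1}^1f\ge\rho(x)\|X_u\|_p^p/16$. Average over the conditioning, sum over $u$, and take the supremum over $X$. The argument for columns is the same. ∎

### A.4 Proof of Theorem 1

Apply Lemmas 2 and 4 with $Q=O$. ∎

### A.5 Proof of Theorem 2

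Let $\delta=1/(mn)$, so that $\Lambda^2\le C\log^4N$. Taking $b$ to be a coordinate vector and averaging over coordinates gives $mn\phi(P)\ge m(1-\bar P)$. By symmetry, when $\bar P\le1/2$,
$$mn\Phi(P)\ge N/4.\tag{9}$$
In that case $\Lambda^2/(mn)\le C\Phi(P)$.

*Comparison of the indices.* Moving the supremum inside the expectation gives $\Phi(P)\le\mathbb E\Phi(O)$.

For the reverse direction, fix $O$ and consider the auxiliary problem with $R\in\mathcal H_1$ and Gaussian noise. By (2), $\kappa(\mathcal H_1)$ is at most an absolute constant. Apply Lemma 4 with $Q=P$ to a minimizer of $\Psi_P$ over $\mathcal H_1$. Its loss never exceeds $4$, so its worst-case expected loss is at most
$$C\Big(\Phi(P)+\frac{\Lambda^2}{mn}\Big)+8\sum_{T\in\mathcal T(P)}W_O(T).$$
By Lemma 5 for the propensity matrix $O$, this quantity is at least $\Phi(O)/16$. Averaging over $O\sim P$, and using (7) and Lemma 2, gives
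$$\mathbb E\Phi(O)\le C\Big(\Phi(P)+\frac{\Lambda^2}{mn}\Big).\tag{10}$$

*Upper bound.* On the event of Theorem 1, $\Psi_O(\hat R_{\rm alg})\le4\eta^p$. The complementary event contributes at most $(2+\eta)^p/(mn)$ to the expected loss. Take expectations in (5) and apply (10). When $\bar P\le1/2$, (9) absorbs the additive term.

*Lower bound.* Since $\mathcal H_1\subseteq\mathcal H^\eta$, Lemma 5 gives the bound $\Phi(P)/16$.

Next, let the entries of $R$ be independent and uniform on $\{\pm\eta\}$. Then $R\in\mathcal H^\eta$, because $0\in\mathcal H$. By convexity, each unobserved entry costs at least $\eta^p$ in expectation. This gives the bound $(1-\bar P)\eta^p\ge\eta^p/2$. The larger of the two bounds is at least $(\Phi(P)+\eta^p)/18$. ∎

### A.6 Proof of Theorem 3

Put $v(x)=\min\{1,|x|/\sigma\}$, read as $\mathbf 1\{x\ne0\}$ when $\sigma=0$. A *pattern* is a triple $(A,B,S)$ with $A,B$ nonempty, where $S$ vanishes outside $A\times B$ and
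$$S_{ui}=\operatorname{sign}(X_{ui})\lfloor Nv(X_{ui})\rfloor/N\quad\text{on }A\times B$$
for some $X$ of rank at most $2r$. Its *size* is $s=|A|+|B|$.

*Counting.* For $M\ge d\ge2$, any $M$ real polynomials of degree at most $D$ in $d$ variables realize at most $(50DM/d)^d$ sign vectors in $\{-,0,+\}^M$ [Matoušek, 2002, Theorem 6.2.1].

Given $A$ and $B$, the matrix $S$ is determined by the signs of the quadratics $\langle U_u,V_i\rangle-l\sigma/N$, for integers $|l|\le N$. There are at most $N^3$ of them, in $2rs$ variables. Padding the list if necessary, we find at most $N^s(100N^3)^{2rs}$ patterns of size $s$. So a suitable $\gamma=Cr\log N\ge1$ satisfies
$$\sum_{\text{patterns}}e^{-\gamma s}\le1/(mn).$$

*The predictor.* Return any $\hat R\in\mathcal H_r$ such that
$$|\langle S,Y-\hat R\rangle_O|\le\sigma\|S\|_O\sqrt{2\gamma s}\quad\text{for every pattern},$$
and return $0$ if none exists. By a union bound, $R$ is feasible except with probability $2/(mn)$.

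Since $|S_{ui}|\le1$, we have $\mathbb Ee^{-\|S\|_O^2}\le e^{-\|S\|_P^2/2}$. By Markov's inequality, all patterns satisfy $\|S\|_P^2\le2\|S\|_O^2+2\gamma s$, except with probability $1/(mn)$.

Assume both events, and let $X=(R-\hat R)/2\in\mathcal H_{2r}$. Each pattern of $X$ satisfies
$$\sigma\|S\|_O^2\le\langle S,X\rangle_O\le\sigma\|S\|_O\sqrt{2\gamma s}.$$
Hence $\|S\|_O^2\le2\gamma s$. When $\sigma=0$, this holds because $\langle S,X\rangle_O=0$ forces $\|S\|_O=0$.

Put $g_{ui}=P_{ui}v(X_{ui})^2$. On $A\times B$ we have $g_{ui}\le2P_{ui}S_{ui}^2+2/N^2$, so
$$\sum_{A\times B}g_{ui}\le13\gamma(|A|+|B|)\quad\text{for all }A,B.\tag{11}$$

*Decomposition.* By (11), in any rectangle at least half of the rows and columns, counted together, have $g$-sum at most $52\gamma$. Remove them and repeat. This covers $[m]\times[n]$ by at most $2\log_2N$ rectangles. In each one, either all row sums or all column sums are at most $52\gamma$.

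Call an entry *heavy* if $g_{ui}>1/4$, and *light* otherwise. By (11), at most $52\gamma N$ entries are heavy.

Consider a rectangle $A\times B$ with small row sums; the other case is symmetric. Keep each column of $B$ independently with probability $1/(208\gamma)$, obtaining $B'$. Draw a fresh $O'\sim P$.

For a light entry $(u,i)\in A\times B$, conditionally on $i\in B'$, the sum $\sum_{i'\in B'}O'_{ui'}v(X_{ui'})^2$ has mean at most $1/2$. With probability at least $1/2$ it is below $1$, and then
$$\rho\Big(\sum_{i'\in B'}O'_{ui'}X_{ui'}^2\Big)\ge1/2.$$
The matrix $X$, set to zero outside $A\times B'$, lies in $\mathcal H_{2r}$. Averaging over $B'$ in the definition of $\phi_{2r}$ therefore gives
$$mn\Phi_{2r}(P)\ge\frac1{832\gamma}\sum_{\text{light }(u,i)\in A\times B}|X_{ui}|^p.$$

Summing over the rectangles yields
$$\|X\|_p^p\le52\gamma N+C\gamma\log(N)\,mn\Phi_{2r}(P).$$
The failure events add at most $12/(mn)$ to the expected loss. By (9) and $\Phi_{2r}\ge\Phi$, both additive terms are absorbed. The second inequality of the theorem is Lemma 5. ∎

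### A.7 Proof of Theorem 4

Let $\alpha$ be the $\ell_1$ norm, and let $\beta(x)=\max_\pi\sum_k\lambda_k|x_{\pi(k)}|$. Both are monotone norms. Put $X=R-\hat R$. Ranking by $\hat R$ maximizes the predicted value, so the regret of user $u$ is at most $2\beta(X_u)$.

If $X\ne0$, take the minorant $ab^\top$ from Lemma 1. Its support $A\times B$ contains no observation, and $\|a\|_\infty\|b\|_\infty\le2$. Hence
$$\alpha(a)\beta(b)\le2|A|\beta(\mathbf 1_B)\le2m\Gamma(O).$$
The regret is thus at most $2\|X\|_{\alpha,\beta}/m\le8r16^r\,\Gamma(O)$.

For the lower bound, take a rectangle attaining $\Gamma(O)$. Since $\lambda_k=0$ for $k>n/2$, we may assume $|B|\le n/2$. The matrices $\pm\mathbf 1_A\mathbf 1_B^\top$ produce the same data. For each $u\in A$, their best values are $\sum_{k\le|B|}\lambda_k$ and $0$, while the two values of any one ranking sum to zero. So the two expected regrets sum to $\Gamma(O)$. ∎

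## Appendix B. Related Work

**Matrix Completion from Non-Uniform Observations.** Besides the work in Section 2.1, Foucart et al. [2021] bound a weighted error adapted to the pattern, and Hazan et al. [2023] complete only the entries that can be predicted confidently. Agarwal et al. [2026] obtain entrywise guarantees from fully observed anchor blocks. We study the unweighted loss over all entries. Our results do not replace the entrywise guarantees or the efficient algorithms in this literature.

**Origins of the Techniques.** Alon et al. [2005] used the Yao–Yao partition to show that a rank-$k$ matrix has a rectangle of constant sign and density $2^{-O(k)}$. Lemma 1 was inspired by that theorem; it also controls magnitudes, and its proof is elementary. Encoding a large object through small subsamples, as in Lemma 2, is in the spirit of Kleitman and Winston [1982].

Testing residuals instead of estimating propensities is related to the universal adaptability of Kim et al. [2022]. Amortila et al. [2024] showed, in general regression, that sup-norm misspecification need not be amplified by covariate shift. The reduction to row-wise regression in Lemma 5 is standard and also appears in Xi et al. [2024]. Counting sign patterns of low-rank matrices, as in Theorem 3, follows Srebro et al. [2004].
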